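\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hel}{d_{\mathrm{H}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\tests}{\textsc{RandomTests}}

\title{Learning Mixtures of Exponential Families\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
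We show that a mixture of $k$ distributions from an $n$-dimensional exponential family can be learned to Hellinger distance $\eps$ in time $(nkB/\eps)^{O(\sqrt n)}$. We assume that the parameters range over a convex body, that $B$ bounds the scale of the parameters and sufficient statistics, and that a given member of the family can be evaluated and sampled. The components need not satisfy any separation or rank condition. The learner is improper, and its error is within a constant factor of optimal, plus $\eps$, when the data do not come from a mixture. For $n,1/\eps\le B\le k\le B^n$ its running time is $2^{O(\sqrt{n\log B\log k})}$. When also $B\ge n^{12}$, we give a family for which Statistical Query algorithms need the same exponent, up to a constant factor. The method also learns softmax versions of polyhedra under any distribution on the unit ball, which extends the theorem of Patel and Vempala on polyhedra with a margin.
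\end{abstract}

\section{Introduction}

An exponential family is a set of densities whose logarithms are linear in a fixed vector of statistics $T(x)\in\R^n$. Gaussians, Markov chains and graphical models on a fixed graph are all examples. Fitting one member of a family to data is a convex problem. The standard model for a heterogeneous population~\cite{Lin95} is instead a mixture
\[
p(x)=\sum_{i=1}^k \pi_i\exp\big(\theta_i\cdot T(x)-A(\theta_i)\big),
\]
whose likelihood is not concave. We study density estimation for this model: given samples from $p$, find a distribution close to $p$. When the parameters are polynomially bounded, polynomially many samples suffice, so the difficulty is computational. One can always place a net on the parameter set and solve for the best weights on the net, in time $2^{\widetilde O(n)}$. For general families and $k=\poly(n)$, we know of no earlier algorithm with running time $2^{o(n)}$.

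Faster algorithms rely on the structure of a particular family. For product distributions on $\{0,1\}^m$~\cite{FOS08,CM19} and for Gaussians in $\R^m$~\cite{MV10,BS10}, there are polynomial-time algorithms for each fixed $k$, with an exponent that grows with $k$. For Gaussians with identity covariance, the dependence on $k$ can be made quasi-polynomial~\cite{DK20}. Mixtures of Markov chains~\cite{GKV16} and of tree models~\cite{AHHK12} can be learned under rank conditions on the components. Recent work includes~\cite{Zha26,SS26} on exponential-family mixtures and~\cite{PSD26} on Gaussians with arbitrary covariances.

\paragraph{Lower bounds.}
The best-known hard instances are the ``parallel pancake'' mixtures of Gaussians in $\R^m$. They are hard for Statistical Query (SQ) algorithms~\cite{DKS17} and under lattice assumptions~\cite{BRST21}. However, Gaussians form a family of dimension $n=\Theta(m^2)$, and a histogram learns polynomially conditioned instances in time $2^{\widetilde O(m)}=2^{\widetilde O(\sqrt n)}$. These examples therefore leave open whether the right exponent for general families is $\sqrt n$ or $n$.

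Tiegel~\cite{Tie24} used the same instances to prove hardness for intersections of halfspaces. For that problem, Patel and Vempala~\cite{PV26} showed that the exponent $\sqrt n$ can be attained: a polyhedron in $\R^n$ with $k$ facets and margin $\rho$ can be learned in time $2^{O(\sqrt{n\log(1/\rho)\log k})}$, up to polynomial factors. Their weak learner is a random halfspace consistent with many positive examples and a few negative ones.

\paragraph{Our work.}
We show that the exponent $\sqrt n$ can also be attained for mixtures. The link is that $\log\sum_i e^{w_i\cdot x}$ is a smooth version of $\max_i w_i\cdot x$, whose sublevel sets are polyhedra. The argument of~\cite{PV26} does not apply directly. It looks for a region that holds almost only one kind of example, whereas two densities can be far apart and still be within a factor of two everywhere. Our main observation is that random points of the same kind of convex body carry much more information. A signed average of their exponentials reproduces each unknown component, even though the algorithm never locates its parameters.

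\subsection{Results}

We work with \emph{$B$-bounded} families (Definition~\ref{def:family}). This means that the parameters range over a convex body on which the log-likelihood is concave, as it always is in the natural parameters, and that all scales are bounded by $B$. Evaluating or sampling a given member of the family counts as one step. We write $\hel$ for Hellinger distance, which is an upper bound on total variation distance.

\begin{theorem}\label{thm:main}
Let $\eps\in(0,1/2)$ and $n,1/\eps\le B\le k\le B^n$. Fix a $B$-bounded exponential family of dimension $n$. Let $\calD$ be any distribution, and let $\opt$ be the infimum of $\hel(\calD,p)$ over mixtures $p$ of $k$ members of the family. There is an algorithm that takes samples from $\calD$, runs in time
\[
2^{O\left(\sqrt{n\log B\log k}\right)},
\]
and with probability at least $0.99$ outputs a distribution $\widehat p$ with $\hel(\calD,\widehat p)\le 5\,\opt+\eps$. Within the same bound, one can sample $\widehat p$ in expected time and evaluate its density up to a normalizing constant.
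\end{theorem}

Since $B$ and $k$ may always be increased, the running time is at most $(nkB/\eps)^{O(\sqrt n)}$ for all values of the parameters. Here are three cases that need no oracle.

\begin{corollary}\label{cor:examples}
Mixtures of $k$ distributions of each of the following kinds can be learned, improperly, to Hellinger distance $\eps$ in the stated time.
\begin{enumerate}
\item Bayesian networks on $m$ bits with a common known graph of constant in-degree and arbitrary conditional probabilities: $(mk/\eps)^{O(\sqrt m)}$.
\item Length-$m$ trajectories of arbitrary time-homogeneous Markov chains on $s$ states: $(smk/\eps)^{O(s)}$.
\item Gaussians in $\R^m$ with means of norm at most $\kappa$, whose precision matrices have eigenvalues in $[1/\kappa,\kappa]$ and are supported on a common known graph with $O(m)$ edges: $(mk\kappa/\eps)^{O(\sqrt m)}$.
\end{enumerate}
\end{corollary}

The second result is a supervised version, in which the distribution of the examples is arbitrary and unknown. It concerns a softmax classifier with $k+1$ classes, where we are only told whether an example belongs to one distinguished class.

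\begin{theorem}\label{thm:soft}
Let $\eps\in(0,1/2)$ and $n,1/\eps\le B\le k\le B^n$. Suppose that $x$ has any distribution on the unit ball of $\R^n$, and that its label $y\in\{\pm1\}$ satisfies
\[
\Pr[y=1\mid x]=\Big(1+\sum_{i=1}^k e^{w_i\cdot x+b_i}\Big)^{-1},\qquad \|(w_i,b_i)\|_2\le B.
\]
There is an algorithm that runs in time $2^{O(\sqrt{n\log B\log k})}$ and with probability at least $0.99$ outputs $h$ with $\E\,\big|h(x)-\Pr[y=-1\mid x]\big|\le\eps$.
\end{theorem}

A polyhedron with margin $\rho$ is the low-temperature case of this model. Move each facet outward by $\rho/2$ and multiply its inequality by a large polynomial in $n$, $1/\rho$ and $1/\eps$. The random labels then agree with the polyhedron on every example drawn, with high probability.

Finally, both logarithms in the exponent are needed by SQ algorithms~\cite{Kea98,FGRVX17}. The same construction removes the logarithmic gap between the upper and lower bounds in~\cite{PV26}, in the range of parameters below.

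\begin{theorem}\label{thm:sq}
There is a constant $c>0$ such that the following holds for all sufficiently large $n$ and all $n^{12}\le B\le k\le B^n$. Put $\Gamma=2^{c\sqrt{n\log B\log k}}$. An SQ algorithm that succeeds with probability $1/2$ needs at least $\Gamma$ queries, or a query of tolerance less than $1/\Gamma$, for each of these tasks:
\begin{enumerate}
\item learning mixtures of $k$ members of a certain explicit $B$-bounded family of dimension $n$ to total variation distance $1/4$;
\item learning intersections of $k$ halfspaces in $\R^n$ with margin $1/B$ to error $1/4$.
\end{enumerate}
\end{theorem}

Our algorithm, like that of~\cite{PV26}, inspects individual samples. Theorem~\ref{thm:sq} is thus evidence for its optimality, and not a lower bound in a model that contains it. The algorithm also uses subexponentially many samples, and particular families may admit faster methods.

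\subsection{Technical Overview}

\subsubsection{Overview of the Weak Learner}

Suppose the data come from a mixture $p$, and we hold a candidate density $q$ that is not yet close to $p$. However complicated $q$ is, the ratio $F=p/q$ is a sum of $k$ terms $F_i$, each the exponential of a linear function of
\[
\phi(x)=\big(1,\;T(x),\;\log q(x)\big).
\]
We look for a bounded test function whose expectations under $p$ and $q$ differ by $e^{-O(a)}$, where $a\approx\sqrt{n\log B\log k}$.

Fix $i$ and consider $v=a-\frac1{20}\log F_i$, a linear function of $\phi$. By Markov's inequality, $v$ is likely to be positive on all of $e^{14a}$ samples from $q$. It is also less than $2a$ wherever $F_i$ is not negligible. Following~\cite{PV26}, we form the convex body $\calK$ of linear functions that are nonnegative on many samples from $q$ and at most $2a$ on a few samples from $p$. With probability $e^{-O(a)}$, this body contains $v$, and a random $u\in\calK$ has $u(x)\le 2a$ with probability at least $e^{-a}$ at most of the points where $F_i$ matters.

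The new step uses the fact that $\calK$ contains both $0$ and $v$. For $0\le\beta\le\lambda$, it therefore contains the shrunken copy $\beta v+(1-\lambda)\calK$. For $\lambda\approx a/n$, this copy has an $e^{-a}$ fraction of the volume. Averaging an exponential over it gives
\begin{equation}\label{eq:overview}
\E_{u\sim\beta v+(1-\lambda)\calK}\big[e^{-u(x)}\big]
= e^{-\beta v(x)}\cdot \E_{u\sim\calK}\big[e^{-(1-\lambda)u(x)}\big].
\end{equation}
The last factor does not depend on $v$, so the algorithm can compute it and divide by it. The few samples from $p$ ensure that this factor is not too small. The many samples from $q$ ensure that $e^{-u(x)}$ rarely exceeds $1$. Hence, if the tests $e^{-u(x)}$, divided in this way, fail to tell $p$ from $q$, then so do all the small powers $F_i^{\beta/20}$.

Small powers alone do not identify a mixture, since we need the sum $\sum_iF_i$. We recover $F_i$ by extrapolating with Chebyshev polynomials, using coefficients of size $e^{O((\log k)/\lambda)}\le e^{O(a)}$. It follows that $F$ itself fails to tell $p$ from $q$. But $\int (F-1)\,d(p-q)$ is the $\chi^2$-divergence, so $p$ and $q$ must be close.

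Several ingredients have earlier sources. The two unequal samples and the volume argument are from~\cite{PV26}. A similar trade-off appears in the disjointness protocol of Babai, Frankl and Simon~\cite{BFS86}. Blum and Kalai~\cite{BK99} used a shrunken copy of a convex body to analyze universal portfolios. The Chebyshev approximation is due to Newman and Rivlin~\cite{NR76}, and Klivans and Servedio~\cite{KS08} applied Chebyshev polynomials to polyhedra with a margin.

\subsubsection{Overview of Theorem~\ref{thm:main}}

To improve $q$ while keeping it easy to sample, we write it as a reweighting of a fixed reference distribution. We fit the weights by boosting with the logistic loss~\cite{FHT00}, treating the data and the reference as two classes, as in~\cite{WZH02,GH12}. This already proves Theorem~\ref{thm:soft}, where the two classes are given.

For mixtures we also need a reference that is at least $e^{-O(a)}$ times the target on most of the data. We find one by applying the volume argument a second time, now to the parameter set of the family.

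\section{Preliminaries}

\textbf{Notation.} Logarithms are natural. We write $B_2^d$ for the unit ball of $\R^d$, $|\calK|$ for volume, and $u\sim\calK$ for a uniform point of $\calK$. Arithmetic operations on reals, including $\exp$ and $\log$, take one step.

\subsection{Measures and Samplers}

It is convenient to use finite measures that are not normalized. We write $\|\nu\|$ for the $L_1$ norm, so that $\|\nu\|$ is the mass of a nonnegative measure, and $f\nu$ for the measure with density $f$ with respect to $\nu$. The Hellinger distance is $\hel(\nu,\nu')=\|\sqrt\nu-\sqrt{\nu'}\|_{L_2}$, computed with densities under any common dominating measure. It is a metric, and
\begin{equation}\label{eq:hellinger}
\Big|\sqrt{\|\nu\|}-\sqrt{\|\nu'\|}\Big|\le\hel(\nu,\nu'),\qquad
\hel(\nu,\nu')^2\le\|\nu-\nu'\|\le\hel(\nu,\nu')\Big(\sqrt{\|\nu\|}+\sqrt{\|\nu'\|}\Big).
\end{equation}
Multiplying both measures by the same $[0,1]$-valued function does not increase $\hel$.

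An \emph{$M$-sampler} for a measure $\nu$ on $\calX$ returns either a point of $\calX$ or the symbol $\bot$. For every $S\subseteq\calX$, it returns a point of $S$ with probability $\nu(S)/M$. In particular, $\|\nu\|\le M$.

\begin{lemma}[\cite{VC71,BEHW89}]\label{lem:vc}
Fix a distribution, a class of sets of VC dimension at most $d$, and $\zeta\in(0,1/2)$. With probability at least $0.9$, a sample of size $O(d\zeta^{-1}\log(1/\zeta))$ meets every set in the class of probability at least $\zeta$. With probability at least $0.9$, a sample of size $O(d\zeta^{-2}\log(1/\zeta))$ estimates the probability of every set in the class to within $\zeta$.
\end{lemma}

\subsection{Exponential Families}

\begin{definition}[Bounded Family]\label{def:family}
An exponential family of dimension $n$ is a set of probability densities
\[
p_\theta(x)=\exp\big(w(\theta)\cdot T(x)\big),\qquad\theta\in\Theta,
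\]
with respect to a base measure on $\calX$, where $T$ and $w$ take values in $\R^n$. It is \emph{$B$-bounded} if:
\begin{enumerate}
\item $\Theta\subseteq\R^{n'}$, with $n'\le n$, is a convex body that contains a known ball of radius $1/B$ and lies in the ball of radius $B$ about the origin;
\item $\log p_\theta(x)$ is concave in $\theta$ for every $x$;
\item $w$ is $B$-Lipschitz, and $\|w(\theta)\|_2\le B$ and $\E_{x\sim p_\theta}\|T(x)\|_2\le B$ for all $\theta\in\Theta$.
\end{enumerate}
In one step, an algorithm may evaluate $T$ or $w$, test membership in $\Theta$, or sample a given $p_\theta$.
\end{definition}

The usual form $\exp(\theta\cdot T(x)-A(\theta))$ is obtained by appending the constant $1$ to $T$ and taking $w(\theta)=(\theta,-A(\theta))$. Condition 2 then holds because $A$ is convex. Allowing other maps $w$ lets us describe a Bayesian network by its conditional probabilities.

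\subsection{Sampling from a Convex Body}

\begin{theorem}[\cite{DFK91,LV06,GLS88}]\label{thm:convex}
Let $\calK\subseteq R\,B_2^d$ be a convex body given by a membership oracle and a ball of radius $r$ inside it. In time $\poly(d,\log(R/r),\log(1/\zeta))$, one can sample within total variation distance $\zeta$ of the uniform distribution on $\calK$. In the same time, one can maximize a concave $1$-Lipschitz function over $\calK$ to within $\zeta R$, given an evaluation oracle.
\end{theorem}

We treat such samples as exactly uniform. Taking $\zeta$ much smaller than the inverse of the number of calls changes all failure probabilities negligibly.

\section{Learning Sums of Exponentials}

Both algorithmic theorems follow from a result about two measures whose ratio is close to a sum of exponentials. In Sections~\ref{sec:weak}--\ref{sec:boost}, we fix a map $\phi:\calX\to\R^d$ that we can evaluate, whose first coordinate is $1$, and we assume
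\begin{equation}\label{eq:standing}
\|\phi(x)\|_2\le B\ \text{ for all }x,\qquad \max\{d,B_0\}\le B\le k\le B^d,\qquad 1\le M\le e^B.
\end{equation}
Here $B_0$ is a sufficiently large absolute constant. Put
\[
\Lambda=\sqrt{d\log B\log k},\qquad\text{so that}\qquad \log k\le\Lambda\le d\log B.
\]
Replacing $(B,k)$ by $(B^c,k^c)$ for a constant $c\ge1$ preserves \eqref{eq:standing} and multiplies $\Lambda$ by $c$.

For $u\in\R^d$ we write $u(x)=u\cdot\phi(x)$. An \emph{exponential sum} is a function $F=\sum_iF_i$ with at most $k$ terms, where $F_i(x)=e^{w_i(x)}$ and $\|w_i\|_2\le B$.

\subsection{A Weak Learning Algorithm}\label{sec:weak}

We are given a $1$-sampler for a measure $p$ and an $M$-sampler for a measure $q$. The \emph{advantage} of a bounded function $f$ is $\adv(f)=|\int f\,d(p-q)|$. Set
\[
a=\lceil400\Lambda\rceil,\qquad \lambda=\min\Big\{\frac12,\frac a{2d}\Big\},\qquad \alpha=k^{-3},\qquad t=\Big\lfloor\frac{4d\log B}a\Big\rfloor .
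\]
We will use the following consequences of these choices:
\begin{equation}\label{eq:params}
e^{-a}\le k^{-400},\qquad a\lambda\ge200\log k,\qquad (1-\lambda)^{-d}\le e^a,\qquad a+B+1\le B^3.
\end{equation}
For a convex body $\calK\subseteq\R^d$, define three functions from $\calX$ to $[0,1]$:
\[
r_\calK(x)=\Pr_{u\sim\calK}[u(x)<0],\qquad
W_\calK(x)=\E_{u\sim\calK}\min\{1,e^{-(1-\lambda)u(x)}\},\qquad
\omega_\calK=\frac{\max\{0,\,1-e^{9a}r_\calK\}}{1+e^{4a}W_\calK}.
\]
The weight $\omega_\calK$ performs the division described after \eqref{eq:overview}. It vanishes at points where $u(x)$ is negative too often.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1:} $\tests(p,q)$
\begin{enumerate}
\item Call the sampler for $q$ a total of $\lceil Me^{14a}\rceil$ times. Let $S_+$ be the set of points returned.
\item Choose $j$ uniformly from $\{0,\dots,t\}$ and call the sampler for $p$ a total of $j$ times. Let $S_-$ be the set of points returned.
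\item Form the body
\[
\calK=\big\{u\in\R^d:\ \|u\|_2\le B^3,\quad u(x)\ge0\ \ \forall x\in S_+,\quad u(x)\le2a\ \ \forall x\in S_-\big\}.
\]
\item Draw $u\sim\calK$. Return the constant test $1$ and the two tests
\[
g_u(x)=\one[u(x)<0],\qquad f_u(x)=\omega_\calK(x)\min\{1,e^{-u(x)}\}.
\]
\end{enumerate}
\end{minipage}}
\end{center}

The body $\calK$ always contains $0$. It also contains the ball of radius $1/B$ about $(a,0,\dots,0)$, so Theorem~\ref{thm:convex} applies to it. The test $g_u$ corresponds to the weak hypothesis of~\cite{PV26}. Repeating \tests{} and checking its outputs gives the following guarantee.

\begin{lemma}\label{lem:weak}
Let $\gamma=e^{-13a}$. There is an algorithm that runs in time $2^{O(\Lambda)}\poly(M,\log(1/\delta))$ and returns either a function $f:\calX\to[-1,1]$ or ``fail''. With probability at least $1-\delta$:
\begin{enumerate}
\item if it returns $f$, then $\int f\,d(p-q)\ge\gamma$;
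\item if it returns ``fail'', then $\hel(p,q)^2\le2\,\hel(p,Fq)^2+1/k$ for every exponential sum $F$.
\end{enumerate}
The value $f(x)$ can be computed from $\phi(x)$ in time $2^{O(\Lambda)}$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:weak}}

We begin with the volume argument, in a general form that we will use twice.

\begin{lemma}\label{lem:cuts}
Let $\calR\subseteq\calK_0$ be convex bodies with $|\calR|\ge e^{-V}|\calK_0|$. Let $C_y$ be a closed convex set depending on a random index $y$. Designate some indices as \emph{valid}, and suppose that $\calR\subseteq C_y$ for every valid $y$. Fix $b>0$ and $\zeta\in(0,1)$, and put $t'=\lfloor V/b\rfloor$. Call $y$ \emph{deep} for a body $\calK$ if $|\calK\cap C_y|<e^{-b}|\calK|$.

Choose $j$ uniformly from $\{0,\dots,t'\}$, draw $y_1,\dots,y_j$ independently, and let $\calK=\calK_0\cap C_{y_1}\cap\dots\cap C_{y_j}$. With probability at least $\zeta^{t'}/(t'+1)$, all of $y_1,\dots,y_j$ are valid and
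\begin{equation}\label{eq:stable}
\Pr_y[\,y\text{ is valid and deep for }\calK\,]\le\zeta.
\end{equation}
\end{lemma}

\begin{proof}
Draw the indices one at a time. As long as the current body violates \eqref{eq:stable}, the next index is valid and deep with probability more than $\zeta$. Such a step keeps $\calR$ inside the body and divides the volume by more than $e^b$. There can be at most $t'$ such steps in a row, and a body reached after $t'$ of them must satisfy \eqref{eq:stable}. So with probability at least $\zeta^{t'}$, some prefix of length at most $t'$ has the required properties. The independent choice of $j$ selects it with probability $1/(t'+1)$.
\end{proof}

Fix an exponential sum $F$. Let $v_i\in\R^d$ be the vector $(a,0,\dots,0)-w_i/20$, so that
\[
v_i(x)=a-\tfrac1{20}\log F_i(x).
\]
We say that a body $\calK$ formed by \tests{} is \emph{good for $i$} if
\begin{equation}\label{eq:good}
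v_i\in\calK,\qquad \int r_\calK\,dq\le e^{-12a},\qquad p\big\{x: F_i(x)\ge\alpha,\ W_\calK(x)<e^{-3a}\big\}\le\alpha.
\end{equation}

\begin{lemma}\label{lem:good}
If $\int F\,dq\le5$, then for each $i$ the body $\calK$ is good for $i$ with probability at least $e^{-3\Lambda}/2$.
\end{lemma}

\begin{proof}
Let $\calK_0$ be the body defined by the norm bound and $S_+$ alone, and let $\calR=v_i+B^{-1}B_2^d$. Every $u\in\calR$ has $\|u\|_2\le B^3$ and $|u(x)-v_i(x)|\le1$ for all $x$.

By Markov's inequality, $q\{v_i<1\}=q\{F_i>e^{20(a-1)}\}\le5e^{20-20a}$. The expected number of points of $S_+$ in this set is at most $2e^{14a}\cdot5e^{20-20a}<0.1$. Hence $\calR\subseteq\calK_0$ with probability at least $0.9$.

Next, apply Lemma~\ref{lem:vc} to the output of the sampler and the sets $\{x:u(x)<0\}$, with $\zeta=e^{-12a}/M$. There are enough samples, because $d\log(1/\zeta)\le B(12a+B)$ is much smaller than $e^{2a}$. With probability at least $0.9$, every $u\in\calK_0$ therefore has $q\{x:u(x)<0\}\le e^{-12a}$. Averaging over $u\in\calK$ gives the second condition in \eqref{eq:good}.

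Condition on these two events. Apply Lemma~\ref{lem:cuts} to the output of the sampler for $p$, with $C_x=\{u:u(x)\le2a\}$ and $C_\bot=\R^d$. Declare $x$ valid if $F_i(x)\ge\alpha$. For such $x$ we have $v_i(x)\le2a-1$, so $\calR\subseteq C_x$. Take $V=4d\log B$, $b=a$ and $\zeta=\alpha$, which gives $t'=t$. Since $t\le d$ and $3t\log k\le12\Lambda^2/a\le\Lambda$, the conclusion of the lemma holds with probability at least $e^{-3\Lambda}$.

In that case $v_i\in\calR\subseteq\calK$. Moreover, if $x$ is not deep, then
\[
W_\calK(x)\ge e^{-2a}\Pr_{u\sim\calK}[u(x)\le2a]\ge e^{-3a}.
\]
Thus \eqref{eq:stable} gives the third condition in \eqref{eq:good}.
\end{proof}

The next lemma recovers $F_i$ from its small powers. It is the approximation of~\cite{NR76}, in the probabilistic form given in~\cite{SV14}. We also need its behavior outside the interval of approximation, because $F_i$ may be very large.

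\begin{lemma}\label{lem:cheb}
There are $\beta_0,\dots,\beta_a\in[0,\lambda]$ and reals $b_0,\dots,b_a$ with $\sum_j|b_j|\le e^{2a}$ such that $G_i=\sum_jb_je^{-\beta_jv_i}$ satisfies, at every point,
\[
\min\{F_i,2\}-\alpha\le G_i\le F_i+\alpha.
\]
\end{lemma}

\begin{proof}
Let $m=\lceil20a/\lambda\rceil\le21a/\lambda$, and let $S$ be a sum of $m$ independent uniform signs. Write $\mathsf T_j$ for the $j$th Chebyshev polynomial. Expanding $(\cos\vartheta)^m$ shows that $z^m=\E\,\mathsf T_{|S|}(z)$ as polynomials. Define
\[
P(z)=\E\big[\mathsf T_{|S|}(z)\,\one[|S|\le a]\big]=\sum_{j=0}^ac_jz^j.
\]
By Hoeffding's inequality and \eqref{eq:params},
\[
\Pr[|S|>a]\le2e^{-a^2/(2m)}\le2e^{-a\lambda/42}\le\alpha/2.
\]
For $z\in[0,1]$ we have $|\mathsf T_j(z)|\le1$, so $|P(z)-z^m|\le\alpha/2$. For $z\ge1$ we have $\mathsf T_j(z)\ge1$, so $1-\alpha/2\le P(z)\le z^m$. Therefore $G_i:=2P\big((F_i/2)^{1/m}\big)$ satisfies the required inequalities.

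Put $\beta_j=20j/m\le\lambda$. Then $F_i^{j/m}=e^{\beta_ja}e^{-\beta_jv_i}$, so $G_i$ has the stated form with $b_j=2^{1-j/m}e^{\beta_ja}c_j$. The recurrence $\mathsf T_{j+1}=2z\mathsf T_j-\mathsf T_{j-1}$ gives $\sum_j|c_j|\le(1+\sqrt2)^a\le e^a$. Hence $\sum_j|b_j|\le2e^{3a/2}\le e^{2a}$.
\end{proof}

We now come to the main step: a signed average of the tests $f_u$ reproduces $F_i$.

\begin{lemma}\label{lem:reproduce}
Let $\calK$ be a convex body containing $0$ and $v_i$, and let
\[
Z_i=\{x:r_\calK(x)>e^{-10a}\}\ \cup\ \{x:F_i(x)\ge\alpha,\ W_\calK(x)<e^{-3a}\}.
\]
There is a bounded function $\widetilde G_i$ such that
\begin{enumerate}
\item $-2\alpha\le\widetilde G_i\le F_i+2\alpha$ everywhere;
\item $\widetilde G_i\ge\min\{F_i,2\}-3\alpha$ outside $Z_i$;
\item $\adv(\widetilde G_i)\le e^{7a}\,\E_{u\sim\calK}\adv(f_u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We drop the subscript $\calK$ from $r$, $W$ and $\omega$. For $\beta\in[0,\lambda]$, let $\calK_\beta=\beta v_i+(1-\lambda)\calK$. Since $(\beta/\lambda)v_i\in\calK$, convexity gives $\calK_\beta\subseteq\calK$. By \eqref{eq:params}, the uniform distribution on $\calK_\beta$ has density at most $e^a$ with respect to the uniform distribution on $\calK$. With the coefficients of Lemma~\ref{lem:cheb}, define
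\[
\widetilde G_i(x)=e^{4a}\sum_jb_j\,\E_{u\sim\calK_{\beta_j}}f_u(x).
\]
Here $f_u$ always uses the weight $\omega$ of the original body $\calK$. Property 3 follows from the density bound and $\sum_j|b_j|\le e^{2a}$.

Now fix $x$. For $u\sim\calK$, let $\mathcal E$ be the event that
\[
u(x)\ge0\qquad\text{and}\qquad\lambda v_i(x)+(1-\lambda)u(x)\ge0.
\]
The first inequality fails with probability $r(x)$. The second fails with probability at most $e^ar(x)$, by the density bound for $\calK_\lambda$. On $\mathcal E$, the quantity $\beta v_i(x)+(1-\lambda)u(x)$ is nonnegative for every $\beta\in[0,\lambda]$, so truncating its exponential has no effect. Put $W'(x)=\E_{u\sim\calK}\big[e^{-(1-\lambda)u(x)}\one_{\mathcal E}\big]$. Then
\begin{equation}\label{eq:identity}
0\le\E_{u\sim\calK_\beta}\min\{1,e^{-u(x)}\}-e^{-\beta v_i(x)}W'(x)\le2e^ar(x)
\qquad\text{for all }\beta\in[0,\lambda].
\end{equation}
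The case $\beta=0$ reads $0\le W-W'\le2e^ar$.

Let $\chi=e^{4a}\omega W'$. Then $0\le\chi\le1$, because $W'\le W$. Also $\omega r\le e^{-9a}$, because $\omega$ vanishes where $r\ge e^{-9a}$. Summing \eqref{eq:identity} with the coefficients $e^{4a}\omega b_j$ gives
\[
|\widetilde G_i-\chi G_i|\le e^{4a}\cdot e^{2a}\cdot2e^a\cdot e^{-9a}\le\alpha.
\]
Since $-\alpha\le G_i\le F_i+\alpha$, property 1 follows.

Finally, let $x\notin Z_i$. If $F_i(x)<\alpha$, then property 2 follows from property 1. Otherwise $r(x)\le e^{-10a}$ and $W(x)\ge e^{-3a}$, so
\[
\chi(x)\ge(1-e^{-a})\,\frac{W(x)-2e^{-9a}}{W(x)+e^{-4a}}\ge1-3e^{-a}.
\]
Hence $\chi G_i\ge\min\{F_i,2\}-\alpha-6e^{-a}$ at $x$, which gives property 2.
\end{proof}

The last ingredient shows that such an approximation to $F$ detects Hellinger distance, even when $p$ is only close to $Fq$. This is in the spirit of Birg\'e's robust tests~\cite{Bir83}.

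\begin{lemma}\label{lem:hellinger}
Let $G$ be a bounded function with $0\le G\le F$ everywhere and $G\ge\min\{F,2\}$ outside a set $Z$. Then
\[
\int(G-1)\,d(p-q)\ge\hel(p,q)^2-2\,\hel(p,Fq)^2-2p(Z).
\]
\end{lemma}

\begin{proof}
We prove the inequality pointwise for densities. Where $q=0$, it follows from $(G-1)p\ge-p$. Elsewhere, divide by $q$ and write $y=\sqrt{p/q}$ and $z=\sqrt F$. We must show
\[
(G-1)(y^2-1)\ge(y-1)^2-2(z-y)^2-2y^2\one_Z.
\]
First observe that
\begin{equation}\label{eq:pointwise}
(z^2-1)(y^2-1)=(zy-1)^2-(z-y)^2\ge(y-1)^2-2(z-y)^2.
\end{equation}
Indeed, if $y$ and $z$ lie on the same side of $1$, then $|zy-1|\ge|y-1|$. Otherwise $|z-y|\ge|y-1|$.

If $y\le1$, then replacing $z^2$ by the smaller number $G$ can only increase the left side of \eqref{eq:pointwise}. Suppose that $y>1$. Outside $Z$, either $G=z^2$ and \eqref{eq:pointwise} applies, or $G\ge2$ and $(G-1)(y^2-1)\ge(y-1)^2$. On $Z$, we have $(G-1)(y^2-1)\ge-y^2\ge(y-1)^2-2y^2$.
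\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Suppose that some exponential sum $F$ satisfies
\begin{equation}\label{eq:far}
\hel(p,q)^2>2\,\hel(p,Fq)^2+1/k.
\end{equation}
We first show that one run of \tests{} produces a test of advantage at least $3\gamma$ with probability $2^{-O(\Lambda)}$. This is clear if the constant test has advantage at least $\alpha$, so assume that it does not. Then $\|p\|\le1$ and $\|q\|\le2$, which gives $\hel(p,q)^2\le3$ and $\hel(p,Fq)^2\le3/2$. By \eqref{eq:hellinger}, $\int F\,dq\le(1+\sqrt{3/2})^2\le5$, so Lemma~\ref{lem:good} applies.

Call a body $\calK$ \emph{useful} if $\E_{u\sim\calK}[\adv(g_u)+\adv(f_u)]\ge e^{-12a}$. We claim that, for some $i$, every body that is good for $i$ is useful.

If not, choose for each $i$ a body $\calK^{(i)}$ that is good for $i$ and not useful. Let $Z_i$ and $\widetilde G_i$ be given by Lemma~\ref{lem:reproduce} for this body. Since $r_{\calK^{(i)}}$ is the average of the tests $g_u$,
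\[
\int r_{\calK^{(i)}}\,dp\le\int r_{\calK^{(i)}}\,dq+e^{-12a}\le2e^{-12a}.
\]
Markov's inequality and \eqref{eq:good} give $p(Z_i)\le2e^{-2a}+\alpha\le2\alpha$. We also have $\adv(\widetilde G_i)\le e^{-5a}\le\alpha$.

Let $Z=\bigcup_iZ_i$, and note that $\sum_i\min\{F_i,2\}\ge\min\{F,2\}$. By changing $\sum_i\widetilde G_i$ by at most $3k\alpha$ at each point, we obtain a function $G$ that satisfies the hypotheses of Lemma~\ref{lem:hellinger}. It has
\[
\adv(G-1)\le k\alpha+3k\alpha\,(\|p\|+\|q\|)+\alpha\le11k\alpha.
\]
Lemma~\ref{lem:hellinger} now gives $\hel(p,q)^2\le2\,\hel(p,Fq)^2+15k\alpha$. This contradicts \eqref{eq:far} and proves the claim.

By Lemma~\ref{lem:good}, the body $\calK$ is thus useful with probability at least $e^{-3\Lambda}/2$. Each advantage is at most $2$. So for a useful body, one of $g_u$ and $f_u$ has advantage at least $e^{-12a}/4$ with probability at least $e^{-12a}/8$.

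It remains to compute the tests. The number $r_\calK(x)$ is the fraction of $\calK$ in a halfspace, and $W_\calK(x)=\int_0^1\Pr_{u\sim\calK}[(1-\lambda)u(x)<\log(1/z)]\,dz$ is an average of such fractions. By Lemma~\ref{lem:vc}, with probability at least $0.9$, a stored sample of $2^{O(\Lambda)}$ points of $\calK$ estimates both to within $e^{-25a}$ for all $x$ at once. Using these estimates in $\omega_\calK$ changes $f_u$ by at most $2e^{-16a}$ at each point. The computed test therefore still has advantage at least $3\gamma$.

The algorithm runs \tests{} $2^{O(\Lambda)}\log(2/\delta)$ times. For each computed test $f$, it estimates $\int f\,d(p-q)$ to within $\gamma$ from fresh samples, with total failure probability $\delta/2$. If some estimate has absolute value at least $2\gamma$, it returns $f$ or $-f$ according to the sign. Otherwise it returns ``fail''.
\end{proof}

\subsection{Boosting by Reweighting}\label{sec:boost}

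Given measures $P$ and $Q$, we now look for a weight $h$ that makes $(1-h)P$ and $hQ$ agree. The ideal choice is $h=P/(P+Q)$.

\begin{lemma}\label{lem:boost}
Assume \eqref{eq:standing}, and suppose we have a $1$-sampler for $P$ and an $M$-sampler for $Q$. In time $2^{O(\Lambda)}\poly(M)$ we can find $h:\calX\to(0,1)$ such that, with probability at least $0.999$,
\[
\hel\big((1-h)P,\,hQ\big)^2\le2\,\hel(P,FQ)^2+1/k\qquad\text{for every exponential sum }F.
\]
The function $h$ can be evaluated within the same time bound.
\end{lemma}

\begin{proof}
We maintain a score $s:\calX\to[-B^3,B^3]$, starting from $s=0$. Put
\[
h=\frac1{1+e^{-s}},\qquad p=(1-h)P,\qquad q=hQ.
\]
Rejection gives a $1$-sampler for $p$ and an $M$-sampler for $q$. In each round, run the algorithm of Lemma~\ref{lem:weak} on $p$ and $q$, with the features $(\phi,s)$ and the parameters $(d+1,B^4,k^4)$. These satisfy \eqref{eq:standing}, and the corresponding $\gamma$ is $2^{-O(\Lambda)}$.

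Suppose the call returns ``fail''. For every exponential sum $F$, the function $Fe^{-s}$ is an exponential sum in the new features, and $Fe^{-s}q=(1-h)FQ$. Hence $\hel(p,Fe^{-s}q)\le\hel(P,FQ)$, and we can stop and return $h$.

Suppose instead that the call returns $f$. Replace $s$ by $s+(\gamma/M)f$, and clip the result to $[-B^3,B^3]$. To count the rounds, consider the logistic loss
\[
\Phi(s)=\int\log(1+e^{-s})\,dP+\int\log(1+e^s)\,dQ.
\]
It is nonnegative, and initially at most $2M$. Its derivative in the direction $f$ is $-\int f\,d(p-q)\le-\gamma$. Its second derivative along this direction is at most $(\|P\|+\|Q\|)/4\le M/2$. The step therefore decreases $\Phi$ by at least $3\gamma^2/(4M)$. Clipping increases $\Phi$ by at most $2Me^{-B^3}$. This is at most $\gamma^2/(4M)$, because $\log M\le B$ and $\log(1/\gamma)=O(B\log B)$.

There are thus at most $4M^2/\gamma^2+1$ rounds. We impose this limit, and give each call a small enough failure probability for a union bound. To evaluate $s(x)$, replay the updates in order. Each needs only $\phi(x)$ and the previous value of $s(x)$.
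\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:soft}]
Take $\phi(x)=(1,x)$ and $M=1$. Raise $B$ and $k$ to a constant power, so that \eqref{eq:standing} holds and $k\ge4/\eps^2$. Let $\nu$ be the distribution of $x$ and let $\eta(x)=\Pr[y=-1\mid x]$. A labeled example provides a $1$-sampler for each of $P=\eta\nu$ and $Q=(1-\eta)\nu$. By assumption, $P=FQ$ for an exponential sum $F$. Since $(1-h)P-hQ=(\eta-h)\nu$, Lemma~\ref{lem:boost} and \eqref{eq:hellinger} give $\E|\eta-h|\le2/\sqrt k\le\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Raise $B$ and $k$ to a constant power, so that $B\ge B_0/\eps^2$. This can only decrease $\opt$. In this subsection $\Lambda=\sqrt{n\log B\log k}$. Let
\[
\calX_0=\{x:\|T(x)\|_2\le B^2\}.
\]
Every $p_\theta$ has mass at most $1/B$ outside $\calX_0$. For $x\in\calX_0$, the function $\theta\mapsto\log p_\theta(x)$ is $B^3$-Lipschitz and has absolute value at most $B^3$. We first construct the reference distribution.

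\begin{lemma}\label{lem:cover}
In time $2^{O(\Lambda)}$, using samples from $\calD$, we can compute a nonempty list $L$ of points of $\Theta$ with the following property. For any fixed $\theta_1,\dots,\theta_k\in\Theta$, with probability at least $0.999$, the set
\[
\calX_1=\Big\{x\in\calX_0:\ \sum_{\theta\in L}p_\theta(x)\ge e^{-2}\max_ip_{\theta_i}(x)\Big\}
\]
satisfies $\calD(\calX_0\setminus\calX_1)\le2/k$.
\end{lemma}

\begin{proof}
Let $y=(x,z)$, where $x\sim\calD$ and $z$ is an independent uniform integer in $[-2B^3,2B^3]$. Put $C_y=\{\theta\in\Theta:\log p_\theta(x)\ge z\}$ if $x\in\calX_0$, and $C_y=\Theta$ otherwise. These sets are convex. Let $\xi=1/(2B^4)$. A \emph{trial} forms a body $\calK$ as in Lemma~\ref{lem:cuts}, with $\calK_0=\Theta$, $V=n\log(1/\xi)$ and $b=\Lambda$. It then adds $\lceil e^{2\Lambda}\rceil$ uniform points of $\calK$ to $L$.

To sample from $\calK$ we need a ball inside it. Consider the least slack $\min\,(\log p_\theta(x)-z)$ over the chosen cuts with $x\in\calX_0$; if there are none, then $\calK=\Theta$. This is a concave function of $\theta$, and we maximize it to within $1/2$ by Theorem~\ref{thm:convex}. If the resulting point $\theta_0$ has slack less than $1/2$, we abandon the trial. Otherwise $\calK$ contains $(1-\xi/2)\theta_0+(\xi/2)\Theta$, and hence a known ball of radius $\xi/(2B)$.

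Fix $i$. Declare $(x,z)$ valid if $x\in\calX_0$ and $z=z_i(x):=\lfloor\log p_{\theta_i}(x)\rfloor-1$. Let $\calR=(1-\xi)\theta_i+\xi\Theta$, which has at least an $e^{-V}$ fraction of the volume of $\Theta$. On $\calR$, the value $\log p_\theta(x)$ is within $1$ of $\log p_{\theta_i}(x)$, so $\calR\subseteq C_y$ for every valid $y$. Apply Lemma~\ref{lem:cuts} with $\zeta=1/(5B^3k^2)$. Its conclusion holds with probability $2^{-O(\Lambda)}$, because $(V/\Lambda)\log(1/\zeta)=O(\Lambda)$.

When it holds, the point $\theta_i$ has slack at least $1$, so the trial is not abandoned. Moreover, the set of $x\in\calX_0$ for which $(x,z_i(x))$ is deep has $\calD$-mass at most $k^{-2}$. For every other $x\in\calX_0$, a uniform $\theta\in\calK$ satisfies $p_\theta(x)\ge e^{-2}p_{\theta_i}(x)$ with probability at least $e^{-\Lambda}$. All the points of the trial fail this inequality with probability at most $\exp(-e^\Lambda)\le e^{-k}$. By Markov's inequality, with probability at least $1/2$, the set of $x\in\calX_0$ at which they all fail has $\calD$-mass at most $2k^{-2}$.

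After $2^{O(\Lambda)}$ trials, with probability at least $0.999$, every $i$ has had such a successful trial. Summing over $i$ proves the bound. We also add one fixed point of $\Theta$ to keep $L$ nonempty.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a mixture $p^*=\sum_i\pi_ip_{\theta_i}$ with all $\pi_i\ge k^{-2}$ and
\[
\eta:=\hel(\calD,p^*)\le\opt+O(B^{-1/2}).
\]
To obtain one, take a nearly optimal mixture and replace each $\pi_i$ by $(1-1/k)\pi_i+k^{-2}$. Compute $L$ by Lemma~\ref{lem:cover}, and assume its conclusion for the components of $p^*$. Define
\[
q_0=\frac1{|L|}\sum_{\theta\in L}p_\theta,\qquad M=e^2B^2|L|,\qquad P=\one_{\calX_0}\calD,\qquad Q=\one_{\calX_0}Mq_0.
\]
We have a $1$-sampler for $P$ and an $M$-sampler for $Q$, and $M=2^{O(\Lambda)}$. On $\calX_1$ we have $Q\ge B^2p^*$.

On $\calX_0$, use the features $\phi=(1,T,\log(Mq_0))$ and the parameters $(n+2,B^4,k^4)$. These satisfy \eqref{eq:standing}, since $|\log q_0|\le B^3$ and $\log M=O(B\log B)$. The function $F=p^*/(Mq_0)$ is an exponential sum with weight vectors $(\log\pi_i,w(\theta_i),-1)$, and $\hel(P,FQ)\le\eta$. Lemma~\ref{lem:boost} gives $h$ such that $q=hQ$ satisfies
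\begin{equation}\label{eq:fit}
\hel\big((1-h)P,\,q\big)\le\sqrt2\,\eta+B^{-1/2}.
\end{equation}
As $\eta\le\sqrt2$, this and \eqref{eq:hellinger} imply $\|q\|\le16$.

We next show that $(1-h)P$ is close to $\calD$. Let $Y=(\calX\setminus\calX_0)\cup\{x\in\calX_1:h(x)>1/B\}$. Then
\[
p^*(Y)\le\frac1B+\frac{Q\{h>1/B\}}{B^2}\le\frac{1+\|q\|}B\le\frac{17}B.
\]
Restricting $\calD$ and $p^*$ to $Y$ in \eqref{eq:hellinger} gives $\sqrt{\calD(Y)}\le\eta+\sqrt{17/B}$. Also,
\[
\hel\big(\calD,(1-h)P\big)^2\le\|\calD-(1-h)P\|\le\calD(Y)+\calD(\calX_0\setminus\calX_1)+\frac1B\le\calD(Y)+\frac3B.
\]
Together with \eqref{eq:fit}, these bounds give $\hel(\calD,q)\le(1+\sqrt2)\,\eta+O(B^{-1/2})$. For $\widehat p=q/\|q\|$, we conclude that
\[
\hel(\calD,\widehat p)\le\hel(\calD,q)+\Big|\sqrt{\|q\|}-1\Big|\le2\,\hel(\calD,q)\le5\,\opt+\eps.
\]

The density of $\widehat p$ is proportional to $\one_{\calX_0}hq_0$, and rejection from $q_0$ samples it in $M/\|q\|$ expected attempts. To keep this number small, we estimate $\|q\|$ to within $0.01$, with failure probability $0.001$. If the estimate is at least $0.05$, we output $\widehat p$. Otherwise $\hel(\calD,q)\ge1-\sqrt{0.06}>3/4$, so $5\,\opt+\eps>\sqrt2$. Every distribution then meets the guarantee, and we output $q_0$. All steps take time $2^{O(\Lambda)}$, and the total failure probability is less than $0.01$.
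\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For Bayesian networks, let $T(x)$ indicate which entries of the conditional probability tables are used by $x$. Then $n=O(m)$. For Markov chains, let $T(x)$ record the initial state and the number of transitions of each type. Then $n=s^2+s$. In both cases, let $\theta$ list the free probabilities, and let $w(\theta)$ list the logarithms of all the probabilities. The log-likelihood is concave in $\theta$.

Restrict all probabilities to be at least $\xi$, where $\xi$ is a small constant multiple of $\eps^2/(ms)$ and $s=2$ for Bayesian networks. Mixing each conditional distribution with the uniform one achieves this, and changes each component by at most $ms\xi$ in total variation. So $\opt\le\eps/10$, and the family is $B$-bounded with $B=\poly(ms/\eps)$.

For Gaussians, assume $\kappa\ge2$. Use the natural parameters $(\Omega,b)$, where $\Omega$ is the precision matrix and $b$ is $\Omega$ times the mean. Let $\Theta$ consist of the pairs with $\Omega$ supported on the graph, $\kappa^{-1}I\preceq\Omega\preceq\kappa I$ and $\|b\|_2\le\kappa^2$. Then $n=O(m)$ and $B=\poly(m\kappa)$.

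In all three cases, evaluation and sampling take polynomial time. Apply Theorem~\ref{thm:main} with accuracy $\eps/2$.
\end{proof}

\appendix
\section{SQ Lower Bounds for Mixtures and Polyhedra}

An SQ algorithm submits functions $\psi$ with values in $[-1,1]$. For each, it receives the expectation of $\psi$ on a random example, up to an adversarial error of at most the tolerance $\tau$. We use the notion of margin from~\cite{PV26}: if all examples have norm at most $R$, then margin $\rho$ means that every negative example lies at distance at least $\rho R$ outside one of the halfspaces.

The construction uses the quadratic lifting of Tiegel~\cite{Tie24}, which~\cite{PV26} applied to parities. We work modulo a large prime to gain the factor $\log B$, and we split the variables into blocks to gain the factor $\log k$.

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Choose a prime $\ell\in[B^{1/11}/2,\,B^{1/11}]$. For large $n$ we have $\ell\ge n$. Put
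\[
r=\min\Big\{\Big\lfloor\frac{\log k}{\log B}\Big\rfloor,\Big\lfloor\frac n3\Big\rfloor\Big\},\qquad
m=\Big\lfloor\sqrt{\frac n{3r}}\Big\rfloor,\qquad N=rm.
\]
Then $N=\Omega(\sqrt{nr})$ and $N\log\ell=\Omega(\sqrt{n\log B\log k})$. It suffices to rule out algorithms that make at most $\ell^{N/8}$ queries, each of tolerance at least $\tau=\ell^{-N/8}$.

Let $U$ be uniform on $\calX=\{0,\dots,\ell-1\}^N$, and split $x$ into blocks $x^{(1)},\dots,x^{(r)}$ of length $m$. Let $T(x)$ consist of the constant $1$ and all monomials of degree one or two within a block. It has at most $3rm^2\le n$ coordinates, and $\|T(x)\|_2\le\ell^3$. Take base measure $U$, and let the natural parameters range over the ball of radius $\ell^7$. Then $|A(\theta)|\le\ell^{10}$, so the family is $B$-bounded. We pad $T$ with zeros to reach dimension $n$.

Let $\mathcal S\subseteq\calX$ contain one nonzero vector from each line through the origin of $\mathbb F_\ell^N$, so that $|\mathcal S|\ge\ell^{N-1}$. Under $U$, the residues $s\cdot x\bmod\ell$ for $s\in\mathcal S$ are uniform and pairwise independent. A \emph{slice} for $s$ is a nonempty set on which the $r$ integers $s^{(j)}\cdot x^{(j)}$ take prescribed values $c_j$. There are at most $(m\ell^2)^r\le B^r\le k$ slices, and $s\cdot x$ is constant on each. The polynomial
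\[
\Psi_c(x)=\sum_{j=1}^r\big(s^{(j)}\cdot x^{(j)}-c_j\big)^2
\]
is $0$ on its slice and at least $1$ elsewhere. It is linear in $T(x)$, and its nonconstant coefficients have norm at most $2m\ell^3\sqrt n\le\ell^5$.

\emph{Mixtures.} The density proportional to $\exp(-2N(\log\ell)\,\Psi_c)$ belongs to the family. It is within total variation distance $\ell^{-N}$ of the uniform distribution on the slice. Hence the uniform distribution on $\{x:s\cdot x\equiv0\pmod\ell\}$ is within distance $\ell^{-N}$ of a mixture $p_s$ of at most $k$ members.

The functions $g_s=\ell\cdot\one[s\cdot x\equiv0]-1$ are orthogonal in $L_2(U)$ and have squared norm less than $\ell$. By Bessel's inequality, any query $\psi$ has $|\E_U[\psi g_s]|\le\tau/2$ for all but at most $4\ell/\tau^2$ values of $s$. For those $s$ where the bound holds, $\E_U\psi$ is a legal answer under $p_s$.

Consider an oracle that gives this answer whenever it is legal, and fix the coins of the algorithm. For all but at most $4\ell^{1+3N/8}$ values of $s$, the algorithm sees the same answers and produces the same output. The distributions $p_s$ have pairwise total variation distance at least $1-1/\ell-2\ell^{-N}>1/2$, so this output is correct for at most one $s$. The success probability for a uniform $s\in\mathcal S$ is therefore $o(1)$.

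\emph{Polyhedra.} Let the example be $T(x)$ for $x\sim U$. Give it the label $f_s(x)=-1$ if $(s\cdot x\bmod\ell)<\ell/2$, and $f_s(x)=1$ otherwise. This labeling is the intersection of the halfspaces $\Psi_c>1/2$ over the negative slices. There are at most $k$ of them, and the margin is at least $1/(2\ell^8)\ge1/B$.

The functions $g'_s=f_s+1/\ell$ are orthogonal and have norm at most $1$. Write a query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Its expectation is $\E_U[\psi_0-\psi_1/\ell]+\E_U[\psi_1g'_s]$. The first term does not depend on $s$, and by Bessel's inequality it is a legal answer for all but at most $1/\tau^2$ values of $s$. A hypothesis with error at most $1/4$ has correlation at least $1/3$ with $g'_s$, which can hold for at most nine values of $s$. The same counting as above shows that the success probability is $o(1)$.
\end{proof}

\end{document}
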